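# A Short Proof of Strong Efficiency for State-Dependent Tilting: the Same Song in Fewer Verses

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the probability that the sample mean of $n$ independent, identically distributed, centered, light-tailed random variables exceeds a fixed positive level. Blanchet, Leder and Glynn showed that, under regularity conditions, recomputing the optimal exponential tilt after each increment gives an importance sampling estimator whose relative moments of every order are bounded in $n$. We give a short proof of their theorem. It consists of one Taylor estimate and one induction on the number of remaining steps, and it uses no martingale or stopping time estimates. We keep their assumption that the log-moment generating function is steep to the right, but we need neither their lower bound on the tilted variances nor their nonlattice condition. We also recover their extension to convex sets in $\mathbb R^d$, assuming a nonsingular covariance, steepness in the direction of the optimal tilt, and an interior tangent ball at the dominating point.

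## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent and identically distributed (iid) real random variables with mean zero and with a moment generating function that is finite near the origin. Put $S_n=X_1+\dots+X_n$ and fix $\beta>0$. We are interested in estimating $\alpha_n=P(S_n>n\beta)$ by simulation. An unbiased estimator is *strongly efficient* if its second moment is $O(\alpha_n^2)$, so that a prescribed relative accuracy costs a bounded number of replications [1].

The classical sampler draws every increment from the exponential tilt of $X$ that has mean $\beta$. It captures the exponential decay rate of $\alpha_n$, but its squared coefficient of variation typically grows like $n^{1/2}$. Blanchet, Leder and Glynn [6] removed this loss by *optimal state-dependent exponential tilting* (OSDET). Each increment is tilted so that its mean is the slope still needed to reach $n\beta$, and the tilt is frozen if this slope becomes too small or too large. Their main result [6, Theorem 2] is that the $p$-th moment of the estimator is $O(\alpha_n^p)$ for every $p>1$. The purpose of this paper is to prove that result by a simpler argument.

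The proof in [6] is the only one known to us. It writes the logarithm of the likelihood ratio as a telescoping sum plus second order remainders, and estimates these through the second derivative of the rate function on the whole half line. It then bounds the estimator pathwise in terms of a martingale and the freezing time. A second martingale controls the moments of the time left at freezing, an exponential moment bound controls the first martingale, and the Cauchy–Schwarz inequality joins the two.

We replace these steps with one inequality. Suppose that $m$ steps remain and that the required slope is $w$. Let $u_m(w)$ be the $p$-th moment of the estimator started from this state, divided by the $p$-th power of the Chernoff bound. We show by induction on $m$ that

$$u_m(w)\le K\,m^{-p/2}\cosh\big(m^{1/4}(w-\beta)\big). \tag{1}$$

At $w=\beta$ this is the desired estimate. Away from $\beta$ the right side exceeds the trivial bound $u_m\le1$, so nothing has to be proved there. In particular, we never estimate when freezing occurs.

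Since all the work takes place near $\beta$, two hypotheses of [6] become unnecessary, and only steepness remains (see Section 2). The freezing rule is also arbitrary, provided that it does not act near $\beta$ while many steps remain. This confirms the suggestion in [6, Section 3] that the lower freezing threshold can be moved to zero.

Several ingredients come from earlier work. The algorithm, the telescoping identity behind Lemma 1, and the insight that second order terms of mean about $1/(2m)$ add up to the missing power of $n$ are all from [6]. The Gaussian case was treated earlier in [3]. OSDET is the sampler given by the Isaacs equation of Dupuis and Wang [9]. Bounding the moments of an importance sampler through a Lyapunov inequality is an established method [4, 5], and the hyperbolic cosine is a familiar potential for two-sided deviations [14]. Our contribution is the particular Lyapunov function in (1) and the local argument that it permits. Different estimators for the same problem are studied in [7, 8].

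Section 2 lists the assumptions and gives a lower bound for $\alpha_n$. Section 3 describes the algorithm and explains the choice of (1). Section 4 proves the main theorem, and Section 5 deals with convex sets in $\mathbb R^d$.

## 2 Large Deviations Preliminaries

Write $\psi(\theta)=\log E\exp(\theta X)$. In Sections 2 to 4 we assume the following.

i) $EX=0$, and $\psi$ is finite in a neighborhood of the origin.

ii) $\psi$ is steep to the right: every $w>0$ equals $\psi'(\theta_w)$ for some $\theta_w>0$.

In [6] it is assumed in addition that $\inf_{\theta\ge0}\psi''(\theta)>0$ and that $X$ is nonlattice.

Set $\theta_w=0$ for $w\le0$, and define for all real $w$

$$J(w)=\max_{\theta\ge0}\,[\theta w-\psi(\theta)]=\theta_ww-\psi(\theta_w). \tag{2}$$

Let $F$ be the law of $X$ and let $dF_\theta=\exp(\theta x-\psi(\theta))\,dF$. We write $P_\theta$ and $E_\theta$ when the increments are iid with law $F_\theta$.

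For $w>0$ the law $F_{\theta_w}$ has mean $w$ and variance $v_w=\psi''(\theta_w)>0$. Since $0<\theta_w<\theta_{w+1}$, the point $\theta_w$ is interior to the domain of $\psi$. By the inverse function theorem, $J$ is smooth on $(0,\infty)$, with $J'(w)=\theta_w$ and $J''(w)=1/v_w$. If $w$ ranges over a compact subset of $(0,\infty)$, then $\theta_w$ ranges over a compact subset of the interior of the domain of $\psi$. Hence, on such a set and for some $\varepsilon>0$,

$$\inf_w v_w>0,\qquad \sup_w E_{\theta_w}\exp(2\varepsilon|X-w|)<\infty. \tag{3}$$

We shall also use the gap between $J$ and its tangent line,

$$B(w,h)=J(w+h)-J(w)-\theta_wh\ \ge 0,\qquad w,h\in\mathbb R. \tag{4}$$

The inequality follows by trying $\theta=\theta_w$ in the maximum that defines $J(w+h)$.

We quote the Berry–Esseen theorem, which is used only to bound probabilities from below. The classical case $d=1$ [10, Section XVI.5] suffices until Section 5. For general $d$ see [13, Theorem 1.1].

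**Theorem 1.** *Let $V_1,V_2,\dots$ be iid centered vectors in $\mathbb R^d$ with nonsingular covariance and finite third moment. Let $N$ be a centered Gaussian vector with the same covariance. There is a constant $C_0$ such that, for all $n$ and all convex Borel sets $G$,*

$$\big|P\big(n^{-1/2}(V_1+\dots+V_n)\in G\big)-P(N\in G)\big|\le C_0\,n^{-1/2}.$$

The next bound is a standard weak form of the Bahadur–Rao asymptotics [2].

**Proposition 1.** *Under i) and ii), there is $c_0>0$ such that $\alpha_n\ge c_0\,n^{-1/2}e^{-nJ(\beta)}$ for all $n\ge1$.*

*Proof.* For any $R>0$, a change of measure gives

$$\alpha_n=e^{-nJ(\beta)}E_{\theta_\beta}\big[e^{-\theta_\beta(S_n-n\beta)};\,S_n>n\beta\big]\ge e^{-nJ(\beta)-\theta_\beta R}\,P_{\theta_\beta}(0<S_n-n\beta\le R).$$

By Theorem 1, the lower limit of $n^{1/2}$ times the last probability is at least $R(2\pi v_\beta)^{-1/2}-C_0$. This is positive for a large fixed $R$. The finitely many remaining values of $n$ are covered by $\alpha_n\ge P(X>\beta)^n>0$. □

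## 3 The Algorithm and an Intuitive Analysis

The state of the sampler is a pair $(m,w)$, where $m$ increments remain and their sum has to exceed $mw$. The tilt is frozen on entering a Borel set $\mathcal T$ of states. We require only the following.

**(T)** There are $\delta\in(0,\beta)$ and $m_0\ge1$ such that $(m,w)\notin\mathcal T$ whenever $m\ge m_0$ and $|w-\beta|\le\delta$.

**Algorithm 1**

Start with $m=n$, $w=\beta$ and $L=1$. Perform STEP 1 as long as $m\ge2$ and $(m,w)\notin\mathcal T$.

STEP 1: Draw $X$ from $F_{\theta_w}$ and update, in this order,

$$L\leftarrow L\exp(-\theta_wX+\psi(\theta_w)),\qquad w\leftarrow\frac{mw-X}{m-1},\qquad m\leftarrow m-1.$$

STEP 2: Draw $m$ independent variables from $F_{\theta_w}$, call their sum $S$, and update

$$L\leftarrow L\exp(-\theta_wS+m\psi(\theta_w)).$$

STEP 3: Return $Y_n=L\,\mathbf 1\{S>mw\}$.

We write $\widetilde E$ for expectation under the sampler. Since $L$ is the likelihood ratio of the simulated path, $\widetilde EY_n=\alpha_n$.

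Algorithm 1 of [6] is the case

$$\mathcal T=\{(m,w): w\le m^{-1/2}\text{ or }w>\lambda\},\qquad\lambda>2\beta. \tag{5}$$

(When $m=1$, it makes no difference whether the last draw is counted in STEP 1 or in STEP 2.) This set satisfies (T) with $\delta=\beta/2$ and any $m_0>4/\beta^2$. The sets $\{w\le0\text{ or }w>\lambda\}$ with $\lambda>\beta$ also satisfy (T), as does the empty set.

Fix $p>1$. Let $\overline Y_m(w)$ be the output when the algorithm starts from $(m,w)$ with $L=1$, and the inequality in STEP 3 is relaxed to $S\ge mw$. Thus $Y_n\le\overline Y_n(\beta)$. Define

$$u_m(w)=e^{pmJ(w)}\,\widetilde E\big[\overline Y_m(w)^p\big].$$

**Lemma 1.** *For all $m\ge1$ and $w\in\mathbb R$ we have $u_m(w)\le1$. If $(m+1,w)\notin\mathcal T$, then*

$$u_{m+1}(w)=E_{\theta_w}\big[e^{-pmB(w,h)}\,u_m(w+h)\big],\qquad h=\frac{w-X}{m}. \tag{6}$$

*Proof.* From $(m+1,w)\notin\mathcal T$, STEP 1 leads to the state $(m,w+h)$. By (2) and (4),

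$$(m+1)J(w)-\theta_wX+\psi(\theta_w)=mJ(w)+m\theta_wh=mJ(w+h)-mB(w,h).$$

Conditioning on $X$ gives (6). If $m=1$ or $(m,w)\in\mathcal T$, then

$$e^{mJ(w)}\,\overline Y_m(w)=e^{-\theta_w(S-mw)}\,\mathbf 1\{S\ge mw\}\le1.$$

Since $B\ge0$, the bound $u_m\le1$ extends to all other states by (6) and induction. □

We pause to motivate (1); this paragraph is not part of the proof. Near $\beta$ we have $B(w,h)\approx h^2/(2v_w)$ and $E_{\theta_w}h^2=v_w/m^2$. Each use of (6) should therefore gain a factor of about $1-p/(2m)$, and these factors multiply to order $n^{-p/2}$. The difficulty is that the slope may wander away from $\beta$. To allow for this we attach the weight $\cosh(a(w-\beta))$. Since $h$ is centered and of order $1/m$, the weight costs a factor $1+O(a^2/m^2)$ per step. With $a=m^{1/4}$ these costs have a finite product, while at distance $\delta$ from $\beta$ the weight beats every power of $m$.

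We can now state the main result. For the rule (5), it is Theorem 2 of [6] with two assumptions removed.

**Theorem 2.** *Assume i), ii) and (T). Then for each $p>1$,*

$$\sup_{n\ge1}\frac{\widetilde E\,Y_n^p}{P(S_n>n\beta)^p}<\infty.$$

## 4 Rigorous Moment Analysis

We first estimate a single step, with the weight included.

**Lemma 2.** *There are $c>0$ and an integer $m_1\ge m_0$ such that, for $m\ge m_1$, $|w-\beta|\le\delta$ and $a=\pm m^{1/4}$,*

$$E_{\theta_w}\exp\big(ah-pmB(w,h)\big)\le\exp\Big(-\frac p{2m}+\frac c{m^{3/2}}\Big),\qquad h=\frac{w-X}m.$$

*Proof.* Take $\varepsilon$ as in (3) for the interval $[\beta-\delta,\beta+\delta]$, and take $m_1\ge m_0$ with $m_1^{-3/4}\le\varepsilon$. The letter $C$ denotes constants that do not depend on $m$, $w$ or $h$.

Put $b=\min\{B(w,h),\,h^2/(2v_w)\}\ge0$. For every real $h$,

$$b\ge\frac{h^2}{2v_w}-C|h|^3. \tag{7}$$

For $|h|\le(\beta-\delta)/2$ this is Taylor's theorem for $J$ on a fixed compact subset of $(0,\infty)$. For larger $|h|$ the right side is negative once $C$ is large enough.

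Let $\zeta=w-X=mh$, which has mean $0$ and variance $v_w$ under $P_{\theta_w}$. Let $U=ah-pmb$. Since $b\le B(w,h)$, it suffices to bound $E_{\theta_w}e^U$. From (7), (3) and $0\le b\le h^2/(2v_w)$ we get

$$E_{\theta_w}U\le-\frac p{2m}+\frac C{m^2},\qquad U\le\varepsilon|\zeta|,\qquad |U|\le Cm^{-3/4}(1+\zeta^2).$$

The inequality $e^z\le1+z+z^2e^{\max(z,0)}$ now yields

$$E_{\theta_w}e^U\le1-\frac p{2m}+\frac C{m^2}+\frac C{m^{3/2}}\,E_{\theta_w}\big[(1+\zeta^2)^2e^{\varepsilon|\zeta|}\big].$$

The last expectation is bounded by (3), and $1+z\le e^z$ completes the proof. □

**Proposition 2.** *There is $K<\infty$ such that (1) holds for all $m\ge1$ and $w\in\mathbb R$.*

*Proof.* Write $g_m(w)=m^{-p/2}\cosh(m^{1/4}(w-\beta))$. Since $m^{-p/2}\cosh(\delta m^{1/4})\to\infty$, we can choose $K_1$ so that

$$K_1g_m(w)\ge1\qquad\text{whenever }m\le m_1\text{ or }|w-\beta|>\delta. \tag{8}$$

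Set $K_{m+1}=K_m\exp(cm^{-3/2})$. These constants increase and are bounded by $K=K_1e^{3c}$. We prove that $u_m\le K_mg_m$ by induction on $m$.

At the states listed in (8), which include all those with $m=1$, the claim follows from $u_m\le1$. It remains to pass from $m$ to $m+1$ when $m\ge m_1$ and $|w-\beta|\le\delta$. In that case $(m+1,w)\notin\mathcal T$. By (6), the induction hypothesis and Lemma 2,

$$
\begin{aligned}
u_{m+1}(w)&\le K_m\,m^{-p/2}\cdot\frac12\sum_{a=\pm m^{1/4}}e^{a(w-\beta)}\,E_{\theta_w}\,e^{ah-pmB(w,h)}\\
&\le K_{m+1}\,\big(me^{1/m}\big)^{-p/2}\cosh\big(m^{1/4}(w-\beta)\big)\\
&\le K_{m+1}\,g_{m+1}(w).
\end{aligned}
$$

The last line uses $me^{1/m}\ge m+1$ and the fact that $\cosh x$ increases with $|x|$. □

*Proof of Theorem 2.* Proposition 2 at $(m,w)=(n,\beta)$ gives

$$\widetilde E\,Y_n^p\le\widetilde E\big[\overline Y_n(\beta)^p\big]\le K\,n^{-p/2}e^{-pnJ(\beta)}. \tag{9}$$

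By Proposition 1, the right side is at most $Kc_0^{-p}\alpha_n^p$. □

**Remark.** The discussion in [6] also describes a variant in which STEP 2 uses the original law $F$ when $w\le m^{-1/2}$. At such a state, $e^{mJ(w)}\overline Y_m(w)\le M$, where $M=\sup_m\exp(mJ(m^{-1/2}))$. This constant is finite because $J(w)=O(w^2)$ as $w\searrow0$. Lemma 1 then gives $u_m\le M^p$, and the same proof applies with $K_1$ multiplied by $M^p$.

## 5 Extension to the Multidimensional Case

Let $\tilde X_1,\tilde X_2,\dots$ be iid vectors in $\mathbb R^d$ with partial sums $\tilde S_n$. Put

$$\varrho(\phi)=\log E\exp(\phi^T\tilde X_1),\qquad I(z)=\sup_\phi\,[\phi^Tz-\varrho(\phi)].$$

We wish to estimate $P(\tilde S_n\in nA)$ under the following assumptions.

[i] $\tilde X_1$ has mean zero and nonsingular covariance, and $\varrho$ is finite near the origin.

[ii] $A$ is closed and convex, and $0\notin A$. There are $\xi_*\in A$ and $\phi_*\in\mathbb R^d$ with $I(\xi_*)=\phi_*^T\xi_*-\varrho(\phi_*)=\inf_AI$.

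[iii] $A$ contains a closed ball of some radius $r>0$ whose boundary passes through $\xi_*$.

[iv] The projected increments $X_j=\phi_*^T\tilde X_j$ satisfy Assumption ii).

This covers the setting of [6, Section 5]. There the law is continuous, which we read as having a density, so its covariance is nonsingular. The curvature hypothesis of [6] makes $\partial A$ twice continuously differentiable at $\xi_*$, which gives [iii] if $A$ has interior points. If $A$ has none, both the probability and the estimator vanish for a law with a density.

Let $\beta=\phi_*^T\xi_*$, and use the notation of Section 2 for the $X_j$. We recall why $\xi_*$ is a dominating point in the sense of Ney [12]. Since $\xi_*\ne0$ and $\varrho\ge0$, we have $\beta\ge I(\xi_*)>0$. By [ii], $\theta=1$ maximizes $\theta\beta-\psi(\theta)$, so $\theta_\beta=1$ and $J(\beta)=I(\xi_*)$. By [iv], $\varrho(\theta\phi_*)$ is finite for some $\theta>1$. Together with [i] and convexity, this shows that $\varrho$ is finite near $\phi_*$. Hence $\nabla\varrho(\phi_*)=\xi_*$ and $\nabla I(\xi_*)=\phi_*$. As $\xi_*$ minimizes $I$ on the convex set $A$,

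$$A\subset\{z:\phi_*^Tz\ge\beta\}. \tag{10}$$

**Algorithm 2**

Run Algorithm 1 for the $X_j$. Whenever it calls for a draw from $F_\theta$, draw $\tilde X$ from the law of $\tilde X_1$ tilted by $\theta\phi_*$, and use $X=\phi_*^T\tilde X$. Return $Z_n=L\,\mathbf 1\{\tilde S_n\in nA\}$.

Since $\psi(\theta)=\varrho(\theta\phi_*)$, the variable $L$ is the likelihood ratio of the vector path, and $Z_n$ is unbiased. Algorithm 2 of [6] uses $\mathcal T=\{w\le m^{-1/2}\text{ or }w\ge\lambda\}$ with $\lambda$ large, and this satisfies (T) for any $\lambda>\beta$. The next result therefore contains [6, Theorem 4]. The reduction to one dimension is the one used there, but Theorem 1 takes the place of the sharp asymptotics of Iltis [11].

**Theorem 3.** *Assume [i] to [iv] and (T). For each $p>1$ there is $C<\infty$ such that*

$$\widetilde E\,Z_n^p\le C\,P(\tilde S_n\in nA)^p\qquad\text{for all }n\ge1.$$

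*Proof.* By (10) we have $Z_n\le\overline Y_n(\beta)$, so the upper bound in (9) applies to $Z_n$. For any single $n$ the moment is therefore finite, and by unbiasedness it vanishes if the probability does. It thus suffices to show that $P(\tilde S_n\in nA)\ge c_1n^{-1/2}e^{-nJ(\beta)}$ for some $c_1>0$ and all large $n$.

Let $\nu=\phi_*/|\phi_*|$. By (10), the ball in [iii] has center $\xi_*+r\nu$. Hence $n(A-\xi_*)$ contains every $y$ with $|y|^2\le2rn\,\nu^Ty$. For $R\ge1/(2r)$, it therefore contains the convex set

$$G_n=\{y:\ |y|\le n^{1/2},\ R\le\nu^Ty\le2R\}.$$

Let $P_*$ make the increments iid and tilted by $\phi_*$. Their mean is then $\xi_*$, their covariance is nonsingular, and all their moments are finite. Changing measure gives

$$P(\tilde S_n\in nA)\ge e^{-nJ(\beta)-2R|\phi_*|}\,P_*(\tilde S_n-n\xi_*\in G_n).$$

For $n\ge16R^2$, the set $n^{-1/2}G_n$ lies in the unit ball and contains a cylinder of radius $1/2$ and height $Rn^{-1/2}$ (an interval of that length if $d=1$). The limiting Gaussian density is bounded below on the unit ball. The Gaussian mass of $n^{-1/2}G_n$ is thus at least $\gamma Rn^{-1/2}$, with $\gamma>0$ independent of $R$ and $n$. By Theorem 1,

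$$P_*(\tilde S_n-n\xi_*\in G_n)\ge(\gamma R-C_0)\,n^{-1/2}.$$

Fixing $R>\max\{C_0/\gamma,\,1/(2r)\}$ completes the proof. □
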